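\documentclass[11pt]{article}
\usepackage{parskip,amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\idf}{\mathbf{1}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}

\title{A Short Proof of Asymptotic Normality for\\
Panel Quantile Regression with Common Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiang, Galvao and Wei (2026) prove that the fixed-effects quantile regression
(FEQR) estimator is asymptotically normal at rate $\sqrt T$ in panels with
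common shocks, provided that $(\log N)^2/T\to0$. This paper gives an elementary
proof of their theorem. The loss saved by fitting an individual intercept is an
area under a monotone score, and a deterministic inequality shows that this area
hardly changes with the slope. The theorem then follows from one mean and
variance calculation at a fixed parameter value, the convexity lemma and the
Lindeberg--Feller theorem. No empirical process theory and no preliminary
consistency result are used. The proof needs weaker assumptions, places no
restriction on the relative size of $N$ and $T$, and also covers $M$-dependent
shocks.
\end{abstract}

\section{Introduction}

Fixed-effects quantile regression (FEQR), due to \citet{K04}, brings the method
of \citet{KB78} to panel data by giving each of $N$ units its own intercept. Its
asymptotic theory has to deal with a non-smooth loss and with $N$ nuisance
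parameters, each estimated from only $T$ observations. In economic and financial
panels there is a further complication: aggregate shocks reach all units at
once, so the units are not independent.

For independent units, \citet{KGM12} and \citet{GGV20} obtain a centred normal
limit when $T$ is much larger than $N$. \citet{CGW26}, henceforth CGW, allow for
common shocks. Their main theorem states that the slope estimator is then
asymptotically normal at rate $\sqrt T$ whenever $(\log N)^2/T\to0$. Their proof
expands the first-order conditions at the estimator. It therefore has to control
a discontinuous score at a random point, and it does so for all $N$ fitted
intercepts simultaneously. This takes a uniform consistency result and eleven
lemmas, which involve covering numbers, a local maximal inequality and
Talagrand's inequality.

In this paper we prove the same theorem without estimating the error of any
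fitted intercept. We minimise the intercepts out and write the resulting
criterion as a pooled quantile regression criterion minus the average
\emph{gain}, that is, the reduction in loss, from fitting an intercept. The key
step is a deterministic inequality that bounds the change in this gain by values
of the score at non-random points. Means and variances then suffice to show that
the change is small in $L^1$ for each unit. Bounds in $L^1$ can be averaged over
any number of units, however dependent they are. As a result, the condition
$(\log N)^2/T\to0$ disappears, as do the global identification condition and all
conditions on densities given the common shock.

Several ingredients are borrowed. Passing from a pointwise expansion of a convex
criterion to its minimiser is the method of \citet{P91} and \citet{HP93}.
Writing the check loss as an integral of its score is familiar from \citet{K98},
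and the density-weighted centring of the regressors appears in \citet{KGM12}. At
the true slope, the gain is a rescaled value of the Vervaat process; see
\citet{Z98}.

The closest work in method is that of \citet{AHW26} and \citet{CW26}, who apply
the convexity argument to the profiled FEQR criterion. The latter also point out
that it makes a separate identification condition unnecessary. Both papers
assume independent units and $N=o(T^3)$ or slower growth. They study the
profiled score through ranks, order statistics and exact beta-distribution
formulas, which yield the bias at the finer $\sqrt{NT}$ scale. For two-way
effects, with independent units and $N\asymp T$, \citet{CGWW26} analyse the gain
from fitting the effects by means of a uniform approximation of the fitted
effects and linear-programming duality. These results do not contain the theorem
of CGW, and we know of no proof of it other than the original. What we add is
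the treatment of the gain, which requires neither rank calculations nor uniform
approximations.

Section~\ref{sec:model} sets out the model. Section~\ref{sec:main} states the
results and compares them with those of CGW. Section~\ref{sec:ext} treats
serially correlated shocks, and Section~\ref{sec:conc} concludes. Complete
proofs are in the Appendix.

\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $x^+=\max(x,0)$ and
$x^-=\max(-x,0)$. Limits are taken along an arbitrary sequence of pairs $(N,T)$
with $N\to\infty$ and $T\to\infty$.

\section{Model and Estimation}\label{sec:model}

Fix $\tau\in(0,1)$. We use the model of CGW and, like them, condition on the
individual effects throughout. Thus
\begin{equation}\label{eq:model}
Y_{it}=\alpha_{i0}+X_{it}'\beta_0+\epsilon_{it},\qquad
(X_{it},\epsilon_{it})=g_i(B_t,U_{it}),\qquad
Q_\tau(\epsilon_{it}\mid X_{it})=0,
\end{equation}
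where $X_{it}\in\R^p$ with $p$ fixed, $Q_\tau$ denotes the conditional
$\tau$-quantile, and the $g_i$ are measurable functions. The common shocks $B_t$
are i.i.d., the idiosyncratic shocks $U_{it}$ are i.i.d., and the two families
are independent.

Let $\psi(e)=\tau-\idf\{e\le0\}$, and let $\rho(e)=e\psi(e)$ be the check loss.
The FEQR estimator is any measurable choice of
\begin{equation}\label{eq:feqr}
(\hat\alpha_1,\dots,\hat\alpha_N,\hat\beta)\in
\operatorname*{arg\,min}_{\alpha_1,\dots,\alpha_N,\beta}\;
\sum_{i=1}^N\sum_{t=1}^T\rho(Y_{it}-\alpha_i-X_{it}'\beta).
\end{equation}

\section{Asymptotic Theory}\label{sec:main}

We first give a linear representation of $\hat\beta$ and then its limiting
distribution. Remark~\ref{rem:implies} checks that the assumptions of CGW imply
all of those below.

\subsection{Linear Representation}

\begin{assumption}[Bounded regressors]\label{as:x}
There is a constant $C_X$ such that $\|X_{i1}\|\le C_X$ almost surely for every
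$i$.
\end{assumption}

\begin{assumption}[Densities near zero]\label{as:f}
Given $X_{i1}$, the error $\epsilon_{i1}$ has a density $f_i(\cdot\mid X_{i1})$.
There are positive constants $r,c_f,C_f,L_f$ such that, for every $i$, almost
surely,
\[
f_i(e\mid X_{i1})\le C_f,\qquad
|f_i(e\mid X_{i1})-f_i(0\mid X_{i1})|\le L_f|e|\qquad\text{for all }|e|\le r,
\]
and $f_i(0):=\E[f_i(0\mid X_{i1})]\ge c_f$.
\end{assumption}

Since the conditional law of the error is continuous, \eqref{eq:model} gives
$\E[\psi(\epsilon_{it})\mid X_{it}]=0$. Define
\[
\gamma_i=\frac{\E[f_i(0\mid X_{i1})X_{i1}]}{f_i(0)},\qquad
W_{it}=X_{it}-\gamma_i,\qquad
\Gamma_i=\E[f_i(0\mid X_{i1})W_{i1}W_{i1}'].
\]
The vector $\gamma_i$ is a weighted mean of $X_{i1}$, so
\begin{equation}\label{eq:orth}
\|W_{it}\|\le2C_X,\qquad \E[f_i(0\mid X_{i1})W_{i1}]=0.
\end{equation}

\begin{assumption}[Jacobian matrix]\label{as:G}
The limit $\Gamma=\lim_{N\to\infty}N^{-1}\sum_{i=1}^N\Gamma_i$ exists and is
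non-singular.
\end{assumption}

Each $\Gamma_i$ is positive semi-definite, so $\Gamma$ is positive definite.

\begin{proposition}[Linear representation]\label{prop:lin}
Under Assumptions \ref{as:x}--\ref{as:G},
\[
\sqrt T(\hat\beta-\beta_0)=\Gamma^{-1}S_{NT}+o_p(1),\qquad
S_{NT}=\frac1{N\sqrt T}\sum_{i=1}^N\sum_{t=1}^T\psi(\epsilon_{it})W_{it}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:lin}, uses that $(X_{it},\epsilon_{it})$ is
i.i.d.\ over $t$ for each $i$. It uses nothing about the joint law of different
units.

\subsection{Asymptotic Distribution}

The common shocks enter through
$\mu_{Nt}=N^{-1}\sum_{i=1}^N\E[\psi(\epsilon_{it})W_{it}\mid B_t]$.

\begin{assumption}[Variance with common shocks]\label{as:S}
The limit $\Sigma=\lim_{N\to\infty}\var(\mu_{N1})$ exists.
\end{assumption}

\begin{theorem}[Asymptotic distribution]\label{thm:main}
Under Assumptions \ref{as:x}--\ref{as:S}, as $N,T\to\infty$ at any relative
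rate,
\[
\sqrt T(\hat\beta-\beta_0)\dto\mathcal N(0,\Gamma^{-1}\Sigma\Gamma^{-1}).
\]
\end{theorem}

The theorem is proved in Appendix~\ref{app:clt}.

\begin{remark}[Theorem~\ref{thm:main} contains Theorem 1 of CGW]
\label{rem:implies}
Assumption~\ref{as:x} is their Assumption~1. Their Assumptions 3, 4(a) and 4(b)
provide a density of $\epsilon_{i1}$ given $(X_{i1},B_1)$ that is bounded by
$C_f$ and Lipschitz with constant $L_f$.\footnote{CGW state the bounds on the
support of $\epsilon_{i1}$, off which the density vanishes.
Assumption~\ref{as:f} would hold even if that support were an interval with
jumps of the density at its ends, since the interval must contain $[-r,r]$ for
$r<\min(\tau,1-\tau)/C_f$.} Both properties are preserved when $B_1$ is
integrated out given $X_{i1}$. Their Assumption 4(c) bounds
$f_i(0)=\E[f_i(0\mid B_1)]$ away from zero. Hence Assumption~\ref{as:f} holds.
By \eqref{eq:orth}, $\Gamma_i=\E[f_i(0\mid X_{i1})X_{i1}(X_{i1}-\gamma_i)']$, so
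Assumption~\ref{as:G} is their Assumption~6. Assumption~\ref{as:S} is part of
their Assumption~5, with the same $\Sigma$. We do not use their Assumption~2
(identification), the requirement $\Sigma\ne0$, or the condition
$(\log N)^2/T\to0$.\hfill$\lozenge$
\end{remark}

\begin{remark}[Intuition behind the proof]
Move the slope by $\delta/\sqrt T$ and the $i$th intercept by
$(a-\gamma_i'\delta)/\sqrt T$. The score for the intercept is a non-increasing
function of $a$, and the gain from optimising over $a$ is the area between its
graph and the axis, from $0$ to the point where the graph crosses the axis. On a
bounded range of $a$, the orthogonality in \eqref{eq:orth} makes this score
insensitive to $\delta$. Outside that range, $\delta$ can shift the graph
sideways by at most $2C_X\|\delta\|$. Such a shift changes the remaining area by
at most a strip of bounded width, however distant the crossing point is. The
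expected height of the strip is small when the range is large. So the gain,
although it does not vanish, is asymptotically free of $\delta$ and has no
first-order effect on $\hat\beta$.\hfill$\lozenge$
\end{remark}

\begin{remark}[The intercepts need not be uniformly consistent]
Theorem~\ref{thm:main} covers cases in which the first step of the original
proof is unavailable. Take $p=1$, $\tau=1/2$ and
$\epsilon_{it}=B_tX_{it}+\eta_{it}$, where $B_t$ and $X_{it}$ are uniform on
$\{-1,1\}$, $\eta_{it}$ is standard normal, and all are independent. Assumptions
\ref{as:x}--\ref{as:S} hold with $\Gamma=\phi(1)$ and
$\Sigma=\{\Phi(1)-1/2\}^2$, where $\phi$ and $\Phi$ are the standard normal
density and distribution function. If $N\{1-\Phi(3)\}^T\to\infty$, then with
probability tending to one some unit has $\eta_{it}>3$ for all $t\le T$. For
this unit $\hat\alpha_i-\alpha_{i0}$, being a sample median of
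$\epsilon_{it}-X_{it}(\hat\beta-\beta_0)$, exceeds
$2-|\hat\beta-\beta_0|=2-o_p(1)$.\hfill$\lozenge$
\end{remark}

\section{Extension: Serially Correlated Common Shocks}\label{sec:ext}

Now let $\{B_t\}$ be strictly stationary and $M$-dependent for a fixed $M$, in
the usual sense that $(B_s)_{s\le t}$ is independent of $(B_s)_{s>t+M}$ for
every $t$. The rest of Section~\ref{sec:model} is unchanged. Put
$\Sigma_N^l=\E[\mu_{N1}\mu_{N,1+l}']$.

\begin{assumption}[Long-run variance]\label{as:L}
The limit
$\Lambda=\lim_{N\to\infty}\{\Sigma_N^0+\sum_{l=1}^M(\Sigma_N^l+(\Sigma_N^l)')\}$
exists.
\end{assumption}

\begin{theorem}[Asymptotic distribution under $M$-dependence]\label{thm:m}
In this setting, under Assumptions \ref{as:x}--\ref{as:G} and \ref{as:L}, as
$N,T\to\infty$ at any relative rate,
\[
\sqrt T(\hat\beta-\beta_0)\dto\mathcal N(0,\Gamma^{-1}\Lambda\Gamma^{-1}).
\]
\end{theorem}

This is the conclusion of Theorem 3 of CGW, again without a growth condition.
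It is proved in Appendix~\ref{app:clt}.

\section{Conclusion}\label{sec:conc}

At the $\sqrt T$ scale, the loss saved by fitting the individual effects does
not depend on the slope to first order, once the regressors are suitably
centred. Monotonicity and second moments are enough to prove this, one unit at a
time. The asymptotic normality theorem of CGW follows for all relative sizes of
$N$ and $T$. The argument concerns the slope alone. We have not revisited the
covariance estimator of CGW, whose consistency proof uses uniform consistency of
the intercepts, nor the $\sqrt{NT}$ limit theory for independent units.

\newpage
\section*{Appendix}\appendix

\subsection*{Notations}
For $\theta=(a,\delta')'\in\R\times\R^p$ and $Z_{it}=(1,W_{it}')'$, the loss and
the score of unit $i$ are
\[
\MM_i(\theta)=\sum_{t=1}^T\Big\{\rho\Big(\epsilon_{it}
   -\frac{Z_{it}'\theta}{\sqrt T}\Big)-\rho(\epsilon_{it})\Big\},\qquad
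\HH_i(\theta)=\frac1{\sqrt T}\sum_{t=1}^T Z_{it}\,
   \psi\Big(\epsilon_{it}-\frac{Z_{it}'\theta}{\sqrt T}\Big).
\]
The error in the linear approximation of the score is
\begin{equation}\label{eq:R}
R_i(\theta)=\HH_i(\theta)-\HH_i(0)+J_i\theta,\qquad
J_i=\E[f_i(0\mid X_{i1})Z_{i1}Z_{i1}']
   =\begin{pmatrix}f_i(0)&0\\0&\Gamma_i\end{pmatrix},
\end{equation}
where the zero blocks come from \eqref{eq:orth}. A superscript $(1)$ selects the
first coordinate of a vector, and $(2)$ selects the other $p$.

\section{Proof of the Main Results}

The proofs use the three lemmas in Appendix~\ref{app:aux}.

\subsection{Proof of Proposition \ref{prop:lin}}\label{app:lin}

\textbf{Step 1: profiling.}
Make the one-to-one substitution $\beta=\beta_0+\delta/\sqrt T$,
$\alpha_i=\alpha_{i0}+(a_i-\gamma_i'\delta)/\sqrt T$. The objective in
\eqref{eq:feqr} becomes $\sum_i\MM_i(a_i,\delta)$ plus a term free of the
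parameters. Hence $\sqrt T(\hat\beta-\beta_0)$ minimises
\[
\QQ_{NT}(\delta)=\frac1N\sum_{i=1}^N
   \Big\{\min_a\MM_i(a,\delta)-\min_a\MM_i(a,0)\Big\}.
\]
This function is convex, because each $\MM_i$ is jointly convex. The identity
\begin{equation}\label{eq:ftc}
\rho(e-v)-\rho(e)=-v\int_0^1\psi(e-sv)\,ds
\end{equation}
gives $\MM_i(a,\delta)=\MM_i(0,\delta)-\int_0^a\HH_i^{(1)}(s,\delta)\,ds$.
Therefore, with the gain $G_i(\delta)=\max_a\int_0^a\HH_i^{(1)}(s,\delta)\,ds$,
\begin{equation}\label{eq:split}
\QQ_{NT}(\delta)=\frac1N\sum_{i=1}^N\MM_i(0,\delta)
   -\frac1N\sum_{i=1}^N\{G_i(\delta)-G_i(0)\}.
\end{equation}
In the next two steps $\delta\in\R^p$ is fixed.

\textbf{Step 2: the pooled criterion is asymptotically quadratic.}
By \eqref{eq:ftc} and \eqref{eq:R},
\begin{equation}\label{eq:quad}
\MM_i(0,\delta)=-\int_0^1\delta'\HH_i^{(2)}(0,s\delta)\,ds
=-\delta'\HH_i^{(2)}(0)+\tfrac12\delta'\Gamma_i\delta
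 -\int_0^1\delta'R_i^{(2)}(0,s\delta)\,ds.
\end{equation}
By Fubini's theorem and Lemma~\ref{lem:score}, the last integral tends to zero
in $L^1$, uniformly in $i$.

\textbf{Step 3: the gain is asymptotically free of $\delta$.}
Put $h(a)=\HH_i^{(1)}(a,0)$, $k(a)=\HH_i^{(1)}(a,\delta)$ and
$c=2C_X\|\delta\|$. Both functions are non-increasing, equal to $\tau\sqrt T$
far to the left and equal to $(\tau-1)\sqrt T$ far to the right. Since
$|W_{it}'\delta|\le c$, a term-by-term comparison gives
$h(a+c)\le k(a)\le h(a-c)$. So Lemma~\ref{lem:gain} yields, for every $L>0$,
\begin{equation}\label{eq:key}
|G_i(\delta)-G_i(0)|\le\int_{-L-c}^{L+c}|k(a)-h(a)|\,da
   +2c\,\{h(L)^++h(-L)^-\}.
\end{equation}
The first row of \eqref{eq:R} shows that
\[
h(a)=h(0)-f_i(0)a+R_i^{(1)}(a,0),\qquad
k(a)=h(0)-f_i(0)a+R_i^{(1)}(a,\delta).
\]
Since $f_i(0)\ge c_f$, it follows that
\begin{align*}
|k(a)-h(a)|&\le|R_i^{(1)}(a,\delta)|+|R_i^{(1)}(a,0)|,\\
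h(L)^++h(-L)^-&\le(|h(0)|-c_fL)^++|R_i^{(1)}(L,0)|+|R_i^{(1)}(-L,0)|.
\end{align*}
Insert these bounds in \eqref{eq:key} and take expectations. For fixed $L$, all
terms involving $R_i$ tend to zero uniformly in $i$, by Fubini's theorem and
Lemma~\ref{lem:score}. Moreover $(|h(0)|-c_fL)^+\le h(0)^2/(c_fL)$, and
\begin{equation}\label{eq:var1}
\E[h(0)^2]=\var\Big(\frac1{\sqrt T}\sum_{t=1}^T\psi(\epsilon_{it})\Big)\le1.
\end{equation}
Thus $\limsup_{T\to\infty}\sup_i\E|G_i(\delta)-G_i(0)|\le2c/(c_fL)$. As $L$ is
arbitrary,
\begin{equation}\label{eq:flat}
\sup_i\E|G_i(\delta)-G_i(0)|\longrightarrow0.
\end{equation}

\textbf{Step 4: averaging.}
The $L^1$ norm of an average is at most the largest $L^1$ norm of its terms.
Also $N^{-1}\sum_i\HH_i^{(2)}(0)=S_{NT}$ and $N^{-1}\sum_i\Gamma_i\to\Gamma$. So
\eqref{eq:split}, \eqref{eq:quad} and \eqref{eq:flat} give
\[
\QQ_{NT}(\delta)=-\delta'S_{NT}+\tfrac12\delta'\Gamma\delta+o_p(1)
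\qquad\text{for each }\delta.
\]
The vectors $\psi(\epsilon_{it})W_{it}$ are centred, bounded by $2C_X$ and
independent over $t$, so
\begin{equation}\label{eq:var2}
\E\|S_{NT}\|^2\le\max_{i\le N}\E\|\HH_i^{(2)}(0)\|^2\le4C_X^2.
\end{equation}
Hence $S_{NT}=O_p(1)$, and Lemma~\ref{lem:convex} completes the proof.\qed

\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:m}}\label{app:clt}

Given the whole sequence $\{B_t\}$, the $NT$ vectors
$\psi(\epsilon_{it})W_{it}$ are independent and bounded by $2C_X$, with means
$\E[\psi(\epsilon_{it})W_{it}\mid B_t]$. In the setting of either theorem,
therefore,
\begin{equation}\label{eq:proj}
\E\Big\|S_{NT}-\frac1{\sqrt T}\sum_{t=1}^T\mu_{Nt}\Big\|^2
\le\frac{4C_X^2}{N}\longrightarrow0.
\end{equation}

For Theorem~\ref{thm:main}, the $\mu_{Nt}$ are i.i.d.\ over $t$, centred and
bounded by $2C_X$, and their variance tends to $\Sigma$. Boundedness implies the
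Lindeberg condition, so $T^{-1/2}\sum_t\mu_{Nt}\dto\mathcal N(0,\Sigma)$ by the
Lindeberg--Feller theorem. The result follows from \eqref{eq:proj},
Proposition~\ref{prop:lin} and Slutsky's lemma.

For Theorem~\ref{thm:m}, note that independence over time enters the proof of
Proposition~\ref{prop:lin} only through the variance bounds \eqref{eq:var1},
\eqref{eq:var2} and \eqref{eq:var3}. Terms more than $M$ periods apart are still
independent, so by the Cauchy--Schwarz inequality these bounds hold with an
extra factor $2M+1$. The proposition therefore remains true. For $T>M$,
\[
\var\Big(\frac1{\sqrt T}\sum_{t=1}^T\mu_{Nt}\Big)
=\Sigma_N^0+\sum_{l=1}^M\Big(1-\frac lT\Big)\big(\Sigma_N^l+(\Sigma_N^l)'\big)
\longrightarrow\Lambda.
\]
We use the following special case of the theorem of \citet{B73}. If the rows
$y_1,\dots,y_T$ of a triangular array are centred, uniformly bounded and
$M$-dependent with $M$ fixed, and $\var(T^{-1/2}\sum_ty_t)\to v>0$, then
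$T^{-1/2}\sum_ty_t\dto\mathcal N(0,v)$. For $v=0$ the same conclusion follows
from Chebyshev's inequality. Taking $y_t=u'\mu_{Nt}$ for each $u\in\R^p$ gives
$T^{-1/2}\sum_t\mu_{Nt}\dto\mathcal N(0,\Lambda)$, and we conclude as
before.\qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[The score at a fixed point]\label{lem:score}
Under Assumptions \ref{as:x} and \ref{as:f}, for each $K<\infty$,
\[
\sup_{i\ge1}\,\sup_{\|\theta\|\le K}\E\|R_i(\theta)\|=O(T^{-1/4}).
\]
\end{lemma}

\begin{proof}
Both suprema are outside the expectation, so fix $i$ and $\|\theta\|\le K$. We
have $\|Z_{it}\|\le C_Z:=1+2C_X$. Put $v_t=Z_{it}'\theta/\sqrt T$, so that
$|v_t|\le\bar v:=C_ZK/\sqrt T$, and take $T$ so large that $\bar v\le r$. Then
\[
R_i(\theta)=J_i\theta-\frac1{\sqrt T}\sum_{t=1}^T\xi_t,\qquad
\xi_t=Z_{it}\big(\idf\{\epsilon_{it}\le v_t\}-\idf\{\epsilon_{it}\le0\}\big),
\]
and the $\xi_t$ are i.i.d. Conditioning on $X_{i1}$ and using
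Assumption~\ref{as:f}, we obtain
\begin{gather}
\|\E R_i(\theta)\|=\sqrt T\,\Big\|\E\Big[Z_{i1}\int_0^{v_1}
   \{f_i(e\mid X_{i1})-f_i(0\mid X_{i1})\}\,de\Big]\Big\|
   \le\sqrt T\,C_ZL_f\bar v^2,\notag\\
\E\|R_i(\theta)-\E R_i(\theta)\|^2\le\E\|\xi_1\|^2\le C_Z^2C_f\bar v.
\label{eq:var3}
\end{gather}
Both bounds are $O(T^{-1/2})$, and neither depends on $i$ or $\theta$.
\end{proof}

\begin{lemma}[Stability of the gain]\label{lem:gain}
Let $h,k:\R\to\R$ be non-increasing, positive far to the left and negative far
to the right. Suppose that, for some $c\ge0$, $h(a+c)\le k(a)\le h(a-c)$ for all
$a$. Then, for every $L>0$,
\[
\Big|\max_a\int_0^ak-\max_a\int_0^ah\Big|
\le\int_{-L-c}^{L+c}|k-h|+2c\,\{h(L)^++h(-L)^-\}.
\]
\end{lemma}

\begin{proof}
The function $a\mapsto\int_0^ah$ is largest at a point where $h$ changes sign.
Whichever side of zero that point lies on,
\[
\max_a\int_0^ah=\int_0^\infty h^++\int_{-\infty}^0h^-,
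\]
and both integrals are finite. The same formula holds for $k$. We subtract the
two formulas and split the line into three parts. The interval $[-L-c,L+c]$
contributes at most $\int_{-L-c}^{L+c}|k-h|$, since $|x^\pm-y^\pm|\le|x-y|$. To
its right, both $h(a)^+$ and $k(a)^+$ lie between $h(a+c)^+$ and $h(a-c)^+$, so
\[
\int_{L+c}^\infty|k^+-h^+|
\le\int_{L+c}^\infty\{h(a-c)^+-h(a+c)^+\}\,da
=\int_L^{L+2c}h^+\le2c\,h(L)^+.
\]
To its left, in the same way,
$\int_{-\infty}^{-L-c}|k^--h^-|\le\int_{-L-2c}^{-L}h^-\le2c\,h(-L)^-$.
\end{proof}

The last lemma is the Basic Corollary of \citet{HP93}, and we include their
argument. It rests on the convexity lemma \citep[Section~6]{P91}: \emph{if
random convex functions on $\R^p$ converge in probability at each point to a
finite non-random function, then the supremum of the absolute difference over
any compact set tends to zero in probability.}

\begin{lemma}[Minimisers of convex functions]\label{lem:convex}
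Let $\hat\delta_n$ minimise a random convex function $\QQ_n$ on $\R^p$. Suppose
that $\QQ_n(\delta)=-\delta'S_n+\frac12\delta'\Gamma\delta+r_n(\delta)$, where
$\Gamma$ is a fixed positive definite matrix, $S_n=O_p(1)$, and
$r_n(\delta)=o_p(1)$ for each $\delta$. Then
$\hat\delta_n=\Gamma^{-1}S_n+o_p(1)$.
\end{lemma}

\begin{proof}
By the convexity lemma applied to $\QQ_n(\delta)+\delta'S_n$, we have
$r_n=o_p(1)$ uniformly on compact sets. Fix $\kappa>0$ and put
$\delta_n^*=\Gamma^{-1}S_n$. Since $\delta_n^*=O_p(1)$, it follows that
$\Delta_n:=\sup_{\|\delta-\delta_n^*\|\le\kappa}|r_n(\delta)|=o_p(1)$. On the
sphere $\|\delta-\delta_n^*\|=\kappa$,
\[
\QQ_n(\delta)-\QQ_n(\delta_n^*)
\ge\tfrac12\lambda_{\min}(\Gamma)\kappa^2-2\Delta_n,
\]
where $\lambda_{\min}$ is the smallest eigenvalue. The right side is positive
with probability tending to one. When it is, convexity places every minimiser of
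$\QQ_n$ inside the sphere.
\end{proof}

\end{document}
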